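# Sharp Unifying Theorems for Subspace Identification and Dynamic Mode Decomposition with Inputs and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Lu and Zavala proved that autonomous data fit a state-space model exactly if and only if they fit a low-rank dynamic mode decomposition (DMD) model exactly. We extend this equivalence to systems with inputs and to inexact fits. For exact bi-infinite data, delay $s$ and orders $n\le ms$ ($m$ outputs), it holds for every input, provided that the DMD input map is causal. For finite inexact data, we turn a rank-$n$ DMD model into an order-$n$ state-space model and bound its errors on the data. The bounds depend only on $s$ and on two parameters that measure departure from white inputs and from shift invariance. When both parameters equal one, the equation error is at most $2\cos\frac{\pi}{2s+1}<2$ times the DMD residual, and the multi-step prediction error is at most $\sqrt s$ times that residual. Both constants are optimal. They hold asymptotically, almost surely along a density-one set of record lengths, for any causal plant with subexponentially growing output that is driven by independent Gaussian or random-sign inputs.

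**Keywords:** system identification, subspace methods, dynamic mode decomposition, approximation guarantees

## 1 Introduction

We study how closely subspace identification (SID) and DMD are related when the system has inputs and no low-order model fits the data.

SID estimates a state sequence from delay-embedded data and obtains the system matrices by regression [2]. Its first stage is a reduced-rank regression [3] that ignores the shift structure of the observability matrix and the Toeplitz structure of the input map. Finite-sample analyses typically assume a linear plant, and their guarantees for the system matrices require the noise to be small relative to the least nonzero Hankel singular value [4, 5].

DMD with control fits a linear map between snapshots [6], and the rank-constrained version of this regression has a closed-form solution [7]. Shin, Lu and Zavala [1] connected the two methods for autonomous systems. Their Theorem 1 equates the existence of error-free models. Their Theorem 2 equates DMD with an SID problem in which the observability matrix is a free variable. Neither theorem bounds the error of the resulting state-space model by the DMD residual, and the case with inputs was left as future work.

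This paper treats both questions. Table 1 summarizes the results. In particular, under the hypotheses of Theorem 3, a procedure based on least squares and the SVD comes within a factor $\sqrt s+o(1)$ of the global optimum of the structured, nonconvex prediction problem. It needs no true model, no noise bound and no singular value gap.

| Data | Conclusion | Result |
|---|---|---|
| Exact, any input, $n\le ms$ | order $n$ $\iff$ causal DMD of rank $\le n$ | Theorem 1 |
| Finite, with a $(\kappa,\lambda)$-weight | state-space errors are bounded by the DMD residual | Theorem 2 |
| Random input, causal plant, subexponential output | $\kappa,\lambda\to1$ along a density-one set of lengths | Theorem 3 |

*Table 1. Summary of results.*

Section 2 formulates the problems and proves the equivalence theorems. Section 3 constructs weights and states the algorithm. Section 4 gives case studies showing that the constants are optimal.

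## 2 Unifying Results

Let $u_k\in\mathbb R^p$ be the input ($p=0$ is allowed), $y_k\in\mathbb R^m$ the output, and $z_k:=[u_k;y_k]$. Fix integers $s\ge1$, $h\ge1$ and $-1\le d\le s-2$, and put
$$\mathbf y_k:=[y_k;\cdots;y_{k+s-1}],\qquad \mathbf u_k:=[u_k;\cdots;u_{k+s-1}],\qquad \mathbf z_k:=[z_{k-h};\cdots;z_{k+d}].$$
The choice $(h,d)=(1,s-2)$ gives the overlapping regressors of [1], and $d=-1$ gives those of conventional SID.

A finite data set consists of $\ell$ *windows* $\omega_k:=[z_{k-h};\cdots;z_{k+s-1}]$, taken from one or several records. The matrices $\mathbf Y,\mathbf U,\mathbf Z$ have columns $\mathbf y_k,\mathbf u_k,\mathbf z_k$, and $G:=\sum_k\omega_k\omega_k^\top$.

### 2.1 Subspace Identification

Consider the state-space equations
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k,\qquad x_k\in\mathbb R^n.\tag{1}$$
Let $\Gamma_s:=[C;CA;\cdots;CA^{s-1}]$, and let $M_s$ be the block lower triangular Toeplitz matrix with first block column $[D;CB;\cdots;CA^{s-2}B]$.

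As in [1], states are linear functions of the regressors. A *model of order $n$* is therefore a tuple $\Sigma=(L,A,B,C,D)$, with $x_k:=L\mathbf z_k$ and with $w_k,v_k$ defined by (1). Its *equation error* and *prediction error* are given by
$$J_{\rm eq}(\Sigma)^2:=\sum_k\big(\|v_k\|^2+\|\Gamma_{s-1}w_k\|^2\big),\qquad J_{\rm pr}(\Sigma)^2:=\sum_k\|\mathbf y_k-\Gamma_sx_k-M_s\mathbf u_k\|^2.$$
The first measures $w_k$ by its effect on the remaining outputs in the window. Neither depends on the state coordinates. Minimizing $J_{\rm pr}$ is the SID problem of [1], with inputs added and the structure of $\Gamma_s$ restored.

### 2.2 Dynamic Mode Decomposition

The DMD model with inputs is
$$\mathbf y_k=\Theta\mathbf z_k+H\mathbf u_k+g_k,\qquad\operatorname{rank}\Theta\le n,\tag{2}$$
and its optimal residual is
$$J_{\rm dmd}:=\min_{H,\ \operatorname{rank}\Theta\le n}\|\mathbf Y-\Theta\mathbf Z-H\mathbf U\|_F.\tag{3}$$
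We call $H$ *causal* if it is block lower triangular. Problem (3) imposes no structure on $H$.

### 2.3 Equivalence Theorems

The first theorem concerns exact data. It makes no excitation assumption and allows feedback.

**Theorem 1.** *Let $\{z_k\}_{k\in\mathbb Z}$ be given, let $(h,d)=(1,s-2)$, and let $0\le n\le ms$. The following are equivalent.*

*(a) There are $(A,B,C,D)$ with $\operatorname{rank}\Gamma_s=n$ and a sequence $x_k\in\mathbb R^n$ satisfying (1) with $w_k=0$ and $v_k=0$ for all $k$.*

*(b) There are $\Theta$ and a causal $H$ satisfying (2) with $g_k=0$ for all $k$.*

*Proof of (a)⟹(b).* We have $\mathbf y_k=\Gamma_sx_k+M_s\mathbf u_k$. Hence
$$x_k=A\Gamma_s^\dagger(\mathbf y_{k-1}-M_s\mathbf u_{k-1})+Bu_{k-1}=:L\mathbf z_k.$$
Take $\Theta=\Gamma_sL$ and $H=M_s$. ∎

*Proof of (b)⟹(a).* Order the pairs $(j,i)$, with $j\ge0$ and $1\le i\le m$, lexicographically. Associate with $(j,i)$ the scalar sequence $k\mapsto y^i_{k+j}$. Call a pair *dependent* if its sequence is a linear combination of the sequences of earlier pairs and the entries of $k\mapsto(u_k,\dots,u_{k+j})$.

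By shifting, if $(j,i)$ is dependent then so is $(j+1,i)$. The last block row of (2), shifted once, shows that $(s,i)$ is dependent. Thus the independent pairs are those with $j<\nu_i$, for some $\nu_i\le s$.

The entries of $k\mapsto\mathbf y_k-H\mathbf u_k$ span a space of dimension at most $n$. Those indexed by independent pairs are linearly independent. Otherwise, since $H$ is causal, the last pair occurring in a relation among them would be dependent. Hence $\sum_i\nu_i\le n$.

Increase the $\nu_i$, keeping $\nu_i\le s$, until their sum is $n$. Each $(\nu_i,i)$ is still dependent, so there are row vectors $\alpha_{it},\beta_{it}$ with
$$\sum_{t=0}^{\nu_i}(\alpha_{it}y_{k+t}-\beta_{it}u_{k+t})=0\quad\text{for all }k,$$
where the matrix with rows $\alpha_{i\nu_i}$ is unit lower triangular. For $0\le r\le\nu_i$, set
$$x_k^{i,r}:=\sum_{t=r}^{\nu_i}(\alpha_{it}y_{k+t-r}-\beta_{it}u_{k+t-r}).$$
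Then $x_k^{i,0}=0$, and
$$\alpha_{i\nu_i}y_k=x_k^{i,\nu_i}+\beta_{i\nu_i}u_k,\qquad x_{k+1}^{i,r}=x_k^{i,r-1}-\alpha_{i,r-1}y_k+\beta_{i,r-1}u_k\quad(r\ge1).$$
Solving the first equations for $y_k$ gives an error-free system (1) in the $n$ states with $r\ge1$.

Finally, take any trajectory of this system with zero input and $y_0=\dots=y_{s-1}=0$. It satisfies $x_0^{i,r}=x_1^{i,r+1}=\dots=x_{\nu_i-r}^{i,\nu_i}=0$. Therefore $\Gamma_s$ is injective. ∎

**Remark 1.** For $p=0$ this is [1, Theorem 1]. The condition $n\le ms$ is omitted there, but (a) is impossible without it.

Causality cannot be dropped either. Let $u$ be an impulse train of period $s$ and let $y_k=u_{k+1}$. Then $\mathbf y_k$ is a fixed permutation of $\mathbf u_k$, so (2) holds with $\Theta=0$. However, $\nu_1=s-1$, so (a) requires $n\ge s-1$.

**Remark 2.** The canonical form in the proof is classical [8]. The count of independent pairs is the minimal order found for finite records by Camlibel and Rapisarda [9]. Causal regressions were used in SID in [10]. Theorem 1 identifies the least order with the least rank of such a regression.

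For inexact data we need some notation. Let $\mathcal V$ be the space of linear functionals of a window, written as row vectors. Let $\mathsf u_j,\mathsf y_j,\mathsf z$ be the matrices that extract $u_{k+j},y_{k+j},\mathbf z_k$ from $\omega_k$. We say that a matrix lies in, or is orthogonal to, a subspace if its rows do.

Let $\mathcal V_j$ consist of the functionals that use only samples up to time $k+j$. Let $S:\mathcal V_{s-2}\to\mathcal V$ advance a functional by one sample. Put $\mathcal U_j:=\operatorname{row}(\mathsf u_j)$ and $\mathcal U:=\mathcal U_0+\dots+\mathcal U_{s-1}$. For $W\succeq0$, write $\|\mathsf f\|_W^2:=\operatorname{tr}(\mathsf fW\mathsf f^\top)$.

Given $m\times p$ matrices $T=(T_0,\dots,T_{s-1})$, define
$$\xi_j:=\mathsf y_j-\sum_{t=0}^jT_{j-t}\mathsf u_t,\qquad\mathcal N:=\mathcal V_{-1}+\operatorname{row}[\xi_0;\cdots;\xi_{s-1}].$$
Then $\mathcal V=\mathcal N\oplus\mathcal U_0\oplus\dots\oplus\mathcal U_{s-1}$.

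**Definition 1.** For $\kappa,\lambda\ge1$, a pair $(W,T)$ with $W\succeq0$ is a *$(\kappa,\lambda)$-weight* if:

- (W1) $W\preceq G\preceq\kappa W$;
- (W2) $\|Sf\|_W^2\le\lambda\|f\|_W^2$ for all $f\in\mathcal V_{s-2}$;
- (W3) $\mathcal N,\mathcal U_0,\dots,\mathcal U_{s-1}$ are mutually $W$-orthogonal.

The definition does not involve $n$ or the quality of any fit. If $G\succ0$, a multiple of the identity with $T=0$ is a weight. Section 3.2 constructs much better ones.

**Theorem 2.** *Let $s\ge2$, and suppose the data have a $(\kappa,\lambda)$-weight. For every $n$ there is a model $\widehat\Sigma$ of order $n$ that satisfies both*

*(a)* $\displaystyle J_{\rm eq}(\widehat\Sigma)\le2\cos\Big(\frac{\pi}{2s+1}\Big)\sqrt{\kappa\lambda^{s-1}}\;J_{\rm dmd}$,

*(b)* $J_{\rm pr}(\widehat\Sigma)\le\sqrt K\,J_{\rm dmd}$, *where* $K:=1+\kappa(\lambda+\lambda^2+\dots+\lambda^{s-1})$.

*Conversely, every model $\Sigma$ of order $n$ satisfies*

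*(c)* $J_{\rm dmd}\le J_{\rm pr}(\Sigma)\le s\sqrt{\kappa\lambda^{s-1}}\,J_{\rm eq}(\Sigma)$.

Thus the three optimal errors vanish together, and $J_{\rm pr}(\widehat\Sigma)\le\sqrt K\inf_\Sigma J_{\rm pr}(\Sigma)$. Section 4 shows that the constant in (a) is optimal for $\kappa=\lambda=1$, and that the constant in (b) is optimal for all $\kappa,\lambda$.

*Proof of (c).* The first inequality holds because $(\Gamma_sL,M_s)$ is feasible for (3). For the second, put
$$\mathsf x:=L\mathsf z,\qquad\mathsf w:=S\mathsf x-A\mathsf x-B\mathsf u_0,\qquad\mathsf e_j:=\mathsf y_j-CA^j\mathsf x-\sum_{t<j}CA^{j-1-t}B\mathsf u_t-D\mathsf u_j.$$
Let $\eta_0:=\mathsf e_0$ and $\eta_j:=CA^{j-1}\mathsf w$ for $1\le j<s$. Then $J_{\rm pr}^2=\sum_j\|\mathsf e_j\|_G^2$ and $J_{\rm eq}^2=\sum_j\|\eta_j\|_G^2$.

For $1\le j<s$ we have $\mathsf e_{j-1}\in\mathcal V_{s-2}$, and substitution gives
$$\mathsf e_j=S\mathsf e_{j-1}+\eta_j.\tag{4}$$
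By (W2) and induction, $\|\mathsf e_j\|_W\le\lambda^{(s-1)/2}\sum_i\|\eta_i\|_W$. The Cauchy–Schwarz inequality and (W1) finish the proof. ∎

*Construction of $\widehat\Sigma$.* Let $(\Theta,H)$ solve (3), with $\Theta=PQ^\top$ and $P,Q$ having $n$ columns. Let $\mathsf g_0,\dots,\mathsf g_{s-1}$ extract the blocks of the residual $g_k$, so that $\sum_j\|\mathsf g_j\|_G^2=J_{\rm dmd}^2$.

Let $\mathsf x$ be the $\mathcal N$-component of $Q^\top\mathsf z$. It is obtained by replacing $\mathsf y_j$ by $\xi_j$ and $\mathsf u_j$ by $0$ for $0\le j\le d$. Hence $\mathsf x\in\mathcal V_d$, that is, $\mathsf x=L\mathsf z$ for some $L$. Choose $(A,B,C,D)$ to minimize
$$\left\|\begin{bmatrix}S\mathsf x\\ \mathsf y_0\end{bmatrix}-\begin{bmatrix}A&B\\C&D\end{bmatrix}\begin{bmatrix}\mathsf x\\ \mathsf u_0\end{bmatrix}\right\|_W.\tag{5}$$

Let $\Pi$ be the $W$-orthogonal projection onto $\mathcal F:=\operatorname{row}(\mathsf x)+\mathcal U$, and let $\Pi^\perp:=I-\Pi$. Identities involving $\Pi$ are understood modulo functionals of zero $W$-seminorm. By (W1), these also have zero $G$-seminorm. We claim that
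$$\Pi\eta_j=0,\qquad\Pi^\perp\mathsf e_j=\Pi^\perp\mathsf g_j\qquad(0\le j<s).\tag{6}$$

The second identity holds because both $\mathsf y_j-\mathsf e_j$ and $\mathsf y_j-\mathsf g_j$ lie in $\mathcal F$.

For the first, note that $S\xi_j=\xi_{j+1}+T_{j+1}\mathsf u_0$ and $S\mathcal V_{-1}\subseteq\mathcal N+\mathcal U_0$. So the residuals $\mathsf w$ and $\mathsf e_0$ of (5) lie in $\mathcal N+\mathcal U_0$. By (W3) they are orthogonal to $\mathcal U_1,\dots,\mathcal U_{s-1}$. By the normal equations they are orthogonal to $\mathsf x$ and $\mathsf u_0$. This proves (6).

Define
$$t_j:=\frac{\|\mathsf e_j\|_W}{\lambda^{j/2}},\quad a_j:=\frac{\|\Pi^\perp\mathsf g_j\|_W}{\lambda^{j/2}},\quad b_j:=\frac{\|\Pi^\perp S\mathsf e_{j-1}\|_W}{\lambda^{j/2}},\quad q_j:=\frac{\|\Pi S\mathsf e_{j-1}\|_W}{\lambda^{j/2}}.$$
From (4), (6) and (W2) we get $t_0=a_0=\|\eta_0\|_W$ and, for $1\le j<s$,
$$t_j^2=a_j^2+q_j^2,\qquad b_j^2+q_j^2\le t_{j-1}^2,\qquad\lambda^{-j/2}\|\eta_j\|_W\le a_j+b_j.\tag{7}$$

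*Proof of (a).* Put $\phi:=\pi/(2s+1)$ and $\mu:=4\cos^2\phi$. For $1\le j\le s$, let
$$\theta_j:=\frac{\sin(2(j+1)\phi)}{\sin(2j\phi)}=\cos2\phi+\sin2\phi\,\cot(2j\phi).$$
These numbers decrease, they are positive for $j<s$, and $\theta_s=-1$. They satisfy $2+\theta_1=\mu$ and $2+\theta_j^{-1}+\theta_{j+1}=\mu$.

Since $(a_j+b_j)^2\le(1+\theta_j^{-1})a_j^2+(1+\theta_j)b_j^2$, the relations (7) give, for $1\le j<s$,
$$\begin{aligned}\lambda^{-j}\|\eta_j\|_W^2+(1+\theta_{j+1})t_j^2&\le\mu a_j^2+(1+\theta_j)b_j^2+(1+\theta_{j+1})q_j^2\\&\le\mu a_j^2+(1+\theta_j)t_{j-1}^2.\end{aligned}$$
Also $\|\eta_0\|_W^2+(1+\theta_1)t_0^2=\mu a_0^2$. Adding these relations, the terms in $t_j$ cancel, and
$$\sum_j\lambda^{-j}\|\eta_j\|_W^2\le\mu\sum_ja_j^2\le\mu J_{\rm dmd}^2.$$
Now apply (W1) and $\lambda^j\le\lambda^{s-1}$. ∎

*Proof of (b).* By (7), $\|\mathsf e_j\|_W^2\le\sum_{i\le j}\lambda^{j-i}\|\Pi^\perp\mathsf g_i\|_W^2$. Put $c:=K-1$, and note that $c\ge\kappa$. Summing over $j\ge1$ and using $\lambda\ge1$,
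$$J_{\rm pr}(\widehat\Sigma)^2\le\|\mathsf e_0\|_G^2+c\|\mathsf e_0\|_W^2+c\sum_{i\ge1}\|\mathsf g_i\|_G^2.\tag{8}$$

Write $\mathsf g_0=\mathsf e_0+\mathsf f$, where $\mathsf f$ is $W$-orthogonal to $\mathsf e_0$ by (6). Let $R:=G-W$, so that $0\preceq R\preceq cW$. Then
$$\|\mathsf e_0\|_R^2\le(1+c)\|\mathsf g_0\|_R^2+(1+c^{-1})\|\mathsf f\|_R^2\le K\big(\|\mathsf g_0\|_R^2+\|\mathsf f\|_W^2\big).$$
Adding $K\|\mathsf e_0\|_W^2$ to both sides gives $\|\mathsf e_0\|_G^2+c\|\mathsf e_0\|_W^2\le K\|\mathsf g_0\|_G^2$. Substituting this into (8) proves (b). ∎

**Remark 3.** The Pythagorean argument behind (7) has precedents. For $p=0$ and an isometric shift, the model applies a product of orthogonal projections. The bounds for such products with constants $1$ and $4$ are the quantum union bounds of Sen [11] and Gao [12]. A related recursion bounds Koopman forecast errors in [13, Theorem 4.1]. What is added here is the treatment of inputs through (6), the comparison with (3) at the same order, and the exact constants, which no other choice of model improves.

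## 3 SID-DMD Algorithm with Inputs

### 3.1 Rank-Constrained Matrix Regression

Eliminating $H$ from (3) replaces $\mathbf Y$ and $\mathbf Z$ by $\mathbf Y(I-\mathbf U^\dagger\mathbf U)$ and $\mathbf Z(I-\mathbf U^\dagger\mathbf U)$. The remaining problem has the form solved by two SVDs in [1, Proposition 1(a)]; see also [7].

### 3.2 Construction of Weights

For $p=0$, condition (W3) is empty and we may take $W=G$. With the regressors of [1], (W2) then reads $\mathbf Y\mathbf Y^\top\preceq\lambda\mathbf Z\mathbf Z^\top$. This holds with $\lambda=1$ for whole periods of a periodic record and for records that end at rest. The matrices $A=Q^\top P$ and $C=P[1{:}m,:]$ solve (5) by [1, Proposition 2]. Hence Theorem 2 applies to the original SID-DMD algorithm.

The next result allows inputs. The plant may be nonlinear, time-varying and noisy.

**Theorem 3.** *Let $s\ge2$, and let $\{z_k\}_{k\ge1-h}$ be a random record. Suppose that each $u_k$ is independent of $\{z_i\}_{i<k}$ and has independent entries, which are either all standard Gaussian or all uniform on $\{\pm1\}$. Suppose also that $\log(1+\|y_k\|)=o(k)$ almost surely. Use the windows $\omega_1,\dots,\omega_\ell$.*

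*Almost surely, along a set of lengths $\ell$ of natural density one, the data have $(\kappa_\ell,\lambda_\ell)$-weights, computable by least squares, with $\kappa_\ell,\lambda_\ell\to1$. Along this set,*
$$J_{\rm eq}(\widehat\Sigma)\le\Big(2\cos\frac{\pi}{2s+1}+o(1)\Big)J_{\rm dmd},\qquad J_{\rm pr}(\widehat\Sigma)\le\big(\sqrt s+o(1)\big)J_{\rm dmd}.$$
*For $p=0$ this covers every deterministic sequence of subexponential growth.*

*Proof.* If $p=0$, take $W=G$ and $\kappa_\ell=1$, and go to Step 4.

*Step 1: an instrument.* For $k\in\mathcal I:=\{s,\dots,\ell\}$, let $\varphi_k:=[z_{k-h-s+1};\cdots;z_{k-1}]$. Let $\tilde u_k$ be the residual of the least-squares regression of $u_k$ on $\varphi_k$ over $\mathcal I$. Put $\tilde u_k:=0$ for $k\notin\mathcal I$.

Let $V_\ell:=\sum_{\mathcal I}\varphi_k\varphi_k^\top$ and $\rho_\ell:=\sum_{\mathcal I}\varphi_ku_k^i$ for a fixed input entry $i$. The vector $\varphi_k$ is determined by the past, and $u_k^i$ is conditionally $1$-sub-Gaussian. So [14, Theorem 1] states that, with probability at least $1-\delta$, for all $\ell$,
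$$\rho_\ell^\top(I+V_\ell)^{-1}\rho_\ell\le\log\det(I+V_\ell)+2\log(1/\delta).$$
By the growth assumption, the left side is therefore $o(\ell)$ almost surely.

The matrices $V_\ell$ increase, so their ranges eventually stabilize. From then on their nonzero eigenvalues are bounded below. Hence also $\rho_\ell^\top V_\ell^\dagger\rho_\ell=o(\ell)$, which means that $\sum_{\mathcal I}\|u_k-\tilde u_k\|^2=o(\ell)$. Since $\|u_k\|^2=o(k)$ almost surely,
$$\sum_{k=1}^{\ell+s-1}\|u_k-\tilde u_k\|^2=o(\ell).\tag{9}$$

*Step 2: the choice of $T$.* The strong law of large numbers gives $\mathbf U\mathbf U^\top/\ell\to I$. With (9), it follows that $\sum_{\mathcal I}u_k\tilde u_k^\top$ is eventually invertible. So the equations
$$\sum_{k\in\mathcal I}(\xi_j\omega_k)\tilde u_k^\top=0,\qquad 0\le j<s,\tag{10}$$
determine $T_0,\dots,T_{s-1}$ recursively.

Fix $0\le i<s$, and consider the generators of $\mathcal N$ evaluated at $\omega_{k-i}$. The functionals in $\mathcal V_{-1}$, and the $\xi_j$ with $j<i$, give linear functions of $\varphi_k$. For $j\ge i$, the vector $\xi_j\omega_{k-i}$ equals $\xi_{j-i}\omega_k$ plus a linear function of $\varphi_k$. By (10) and the normal equations for $\tilde u$,
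$$\sum_{k=1}^\ell(f\omega_k)\,\tilde u_{k+i}=0\qquad\text{for every }f\in\mathcal N.$$
Together with (9), this yields $\|fG\mathsf u_i^\top\|\le o(\sqrt\ell)\,\|f\|_G$, uniformly in $f\in\mathcal N$.

*Step 3: the choice of $W$.* By Step 2 and $\mathbf U\mathbf U^\top/\ell\to I$, the $G$-correlations between $\mathcal N,\mathcal U_0,\dots,\mathcal U_{s-1}$ tend to zero uniformly. Let $W'$ agree with $G$ on each of these subspaces and make them mutually orthogonal. Then
$$(1-\epsilon_\ell)W'\preceq G\preceq(1+\epsilon_\ell)W'\qquad\text{with }\epsilon_\ell\to0.$$
The matrix $W:=(1-\epsilon_\ell)W'$ satisfies (W3), and it satisfies (W1) with $\kappa_\ell=(1+\epsilon_\ell)/(1-\epsilon_\ell)$.

*Step 4: the shift.* Let $\bar\omega_k$ be $\omega_k$ without its last sample, and let $\bar G_\ell:=\sum_{k\le\ell}\bar\omega_k\bar\omega_k^\top$. Take $\ell$ so large that the range of $\bar G_\ell$ has stabilized, and put $\tau_\ell:=\bar\omega_{\ell+1}^\top\bar G_\ell^\dagger\bar\omega_{\ell+1}$. For $f\in\mathcal V_{s-2}$,
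$$\|Sf\|_G^2\le\|f\|_G^2+(f\omega_{\ell+1})^2\le(1+\tau_\ell)\|f\|_G^2.$$
So (W2) holds with $\lambda_\ell=\kappa_\ell(1+\tau_\ell)$.

We finish with the usual determinant argument (cf. [14]). Let $\Delta_\ell$ be the product of the nonzero eigenvalues of $\bar G_\ell$. Then $1+\tau_\ell=\Delta_{\ell+1}/\Delta_\ell$, and $\log\Delta_\ell=o(\ell)$ by the growth assumption. Thus the nonnegative numbers $\log(1+\tau_\ell)$ have Cesàro limit zero, so they tend to zero along a set of density one. Apply Theorem 2. ∎

Colored inputs and feedback are covered by the following result.

**Proposition 1.** *Let $y=\mathcal Pu+\mathcal He$, where $\mathcal P$ and $\mathcal H$ are causal filters of any order with absolutely summable impulse responses. Let $(u,e)$ be zero-mean, stationary and ergodic, with spectral density between $\alpha I$ and $\beta I$, where $\alpha>0$. Almost surely, for all large $\ell$, the first $\ell$ windows have a $(\beta/\alpha+o(1),1)$-weight.*

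*Proof.* Let $G_\infty$ be the covariance of a window. Let $W_0$ be the covariance obtained when $(u,e)$ is replaced by white noise of covariance $\alpha I$. The spectral representation gives $W_0\preceq G_\infty\preceq(\beta/\alpha)W_0$.

The matrix $W_0$ is block Toeplitz, so it satisfies (W2) with $\lambda=1$. It satisfies (W3) when $T$ is the impulse response of $\mathcal P$, because $\xi_j\omega_k$ then depends only on $e$ and on inputs before time $k$.

Almost surely, $G/\ell\to G_\infty$ and $\ker G_\infty\subseteq\ker G$. Hence $(1-o(1))G_\infty\preceq G/\ell\preceq(1+o(1))G_\infty$. A suitable multiple of $W_0$ is the required weight. ∎

Such a weight can be computed without knowing the filters. Maximize $t$ over block Toeplitz matrices $W$, subject to $tG\preceq W\preceq G$ and $\mathsf u_j\perp_W\mathcal V_{j-1}$ for $0\le j<s$. This is a semidefinite program. Any feasible point with $t>0$ is a $(1/t,1)$-weight, with $T_j=(\mathsf y_jW\mathsf u_0^\top)(\mathsf u_0W\mathsf u_0^\top)^\dagger$.

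### 3.3 The Algorithm

**Algorithm 1.** Given $n$, $s$, $h$, $d$ and the data:

1. Solve (3) as in Section 3.1 and factor $\Theta=PQ^\top$.
2. Compute a weight $(W,T)$ as in Section 3.2.
3. Form $\mathsf x=L\mathsf z$ as the $\mathcal N$-component of $Q^\top\mathsf z$.
4. Solve (5) and return $\widehat\Sigma=(L,A,B,C,D)$.

## 4 Case Studies

The following examples give lower bounds for all models, however they are computed.

### 4.1 A Periodic Record

**Proposition 2.** *For every $s\ge2$, the constant in Theorem 2(a) with $\kappa=\lambda=1$ is optimal, even for autonomous periodic data.*

*Proof.* Use one period of a record of period $N=2s$. Identify scalar signals with rows in $\mathbb R^N$. Then $S$ acts as the cyclic shift, and $W=G$ is a $(1,1)$-weight. Let $n=N-1$.

Fix $\delta>0$. Choose a unit vector $\zeta$ such that $\|S\zeta-\zeta\|\le\delta$ and the $N$ shifts of $\zeta$ form a basis. A small perturbation of the normalized constant vector, with no vanishing Fourier coefficient, has these properties.

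Let $\mathcal K:=\{f:S^jf\perp\zeta\text{ for }0\le j<s\}$. The orthogonal complement of $S^j\mathcal K$ is spanned by the $S^t\zeta$ with $j-s<t\le j$. Intersecting these complements gives
$$\mathcal K+S\mathcal K+\dots+S^{s-1}\mathcal K=\zeta^\perp.\tag{11}$$

Let $(\sigma_0,\dots,\sigma_{s-1})$ be the unit vector proportional to $\big((-1)^j\sin(2(j+1)\phi)\big)_j$, where $\phi=\pi/(2s+1)$. Put $\sigma_{-1}:=0$. This vector is an eigenvector, with eigenvalue $4\cos^2\phi$, of the tridiagonal matrix of the form $\sum_{j=0}^{s-1}(\sigma_j-\sigma_{j-1})^2$. So this sum equals $4\cos^2\phi$. Choose $f$ with $\langle S^jf,\zeta\rangle=\sigma_j$ for $0\le j<s$.

For a large number $M$, take as output channels:

- the signal $f$;
- $M$ times each vector of a basis of $\mathcal K$;
- $M^{-1}$ times each standard basis vector.

The last group makes $\operatorname{row}(\mathbf Z)=\mathbb R^N$. Projecting the rows of $\mathbf Y$ onto $\zeta^\perp$ therefore shows that $J_{\rm dmd}^2\le1+s/M^2$.

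Now take any model of order $n$ with $J_{\rm eq}\le2$. By (4), $\|\mathsf e_j\|_G\le2\sqrt s$. Let $\zeta'$ be a unit vector orthogonal to its state rows, and hence to its predictions. The large channels give $\langle S^jf',\zeta'\rangle=O(1/M)$ for each basis vector $f'$ of $\mathcal K$. By (11), after a choice of sign, $\zeta'\to\zeta$ as $M\to\infty$, uniformly over such models.

In the channel $f$ we thus have $\langle\mathsf e_j,\zeta\rangle=\sigma_j+o(1)$. By (4),
$$\big|\langle\eta_j,\zeta\rangle-(\sigma_j-\sigma_{j-1})\big|\le2\sqrt s\,\delta+o(1).$$
Letting $M\to\infty$ and then $\delta\to0$ gives $\liminf\,\inf_\Sigma J_{\rm eq}\ge2\cos\phi$, while $\limsup J_{\rm dmd}\le1$. ∎

### 4.2 A Unit Delay

**Proposition 3.** *For all $n\ge0$, $s\ge2$ and $\kappa,\lambda\ge1$, there are data with a $(\kappa,\lambda)$-weight such that $J_{\rm dmd}=1$ and $\min_\Sigma J_{\rm pr}(\Sigma)=\sqrt K$.*

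*Proof.* Let $m=p=r>n$ and $y_k=u_{k-1}$. For $-h-1\le i\le s-1$, set
$$\gamma_i:=\begin{cases}\lambda^{i+1},&i<0,\\ \kappa\lambda^{i+1},&i\ge0.\end{cases}$$
For each such $i$ and each input coordinate, include one window in which that coordinate of $u_{k+i}$ equals $\sqrt{\gamma_i}$ and all other inputs vanish.

Let $W$ be the Gram matrix of the same windows with $\kappa$ replaced by $1$. Let $T_1=I$ and let all other $T_j$ be zero. Inputs at different times are orthogonal, and $S$ multiplies their squared $W$-norms by $\lambda$. Hence (W1)–(W3) hold.

In (2), the term $H\mathbf u_k$ can reproduce $y_{k+1},\dots,y_{k+s-1}$, and $\Theta\mathbf z_k$ can reproduce $n$ entries of $y_k$. So $J_{\rm dmd}^2\le r-n$.

For any model of order $n'<r$, choose a matrix $E$ with $r-n'$ orthonormal rows and $EC=0$. On the data, $E\mathsf e_j=E\mathsf u_{j-1}-ED\mathsf u_j$. The two terms are orthogonal, so
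$$J_{\rm pr}^2\ge(r-n')\sum_{j=0}^{s-1}\gamma_{j-1}=(r-n')K.$$
Take $r=n+1$ and $n'=n$, and compare with Theorem 2(b). ∎

Letting $r\to\infty$ shows that no fixed larger order $n'$ improves the constant.

### 4.3 Two Impulses

The factor $\sqrt s$ is also optimal in the autonomous setting of [1]. Take $(h,d)=(1,s-2)$, $n=s-1$ and $\ell\ge s+1$. Let $y_k=[M\delta_{k,s-1};\delta_{k,s}]$ for $k\ge0$, where $\delta$ is the Kronecker symbol. The record ends at rest, so $\kappa=\lambda=1$.

The $j$th block row of $\mathbf Y$ is $[Mf_{j+1};f_j]$, where $f_0,\dots,f_{s-1}$ are orthonormal and $f_s=0$. Projecting onto $\operatorname{span}(f_1,\dots,f_n)\subseteq\operatorname{row}(\mathbf Z)$ gives $J_{\rm dmd}\le1$.

Consider models whose prediction error stays bounded as $M\to\infty$. Write $C=[c_1;c_2]$ and $X=L\mathbf Z$. Then $c_1A^jX/M\to f_{j+1}$ for $0\le j<s$. Change the state coordinates so that the rows of $X$ are the first $n$ of these vectors. Then $A$ is a companion matrix whose last row tends to zero, and $c_2$ is bounded.

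It follows that $c_2A^jX$ approaches $\operatorname{span}(f_{j+1},\dots,f_n)$, which is orthogonal to its target $f_j$. Therefore $J_{\rm pr}^2\ge s-o(1)$.

## 5 Conclusions

The exact equivalence of SID and DMD holds for arbitrary inputs when the DMD input map is causal and $n\le ms$. For inexact data with a $(1,1)$-weight, passing from DMD to a state-space model of the same order costs less than a factor $2$ in equation error. It costs at most $\sqrt s$ in prediction error, and both of our constants are optimal.

These bounds concern the fit to the given data, not the recovery of a true system. We have not determined the optimal dependence of Theorem 2(a) on $\kappa$ and $\lambda$. We also do not know whether $\sqrt s$ can be lowered for autonomous data that are stationary.
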